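# Determination of the Chebyshev Distance to Operator Monotone Functions by Finite Matrices

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

Let $X=[a,b]$, $a<b$, and let $B(X)$ be the space of bounded real functions on $X$. Given a weight $w\in B(X)$ with $\inf w>0$, put
$$\|f\|_w=\sup\{w(x)|f(x)|:x\in X\}.$$
For $w=1$ we write $\|f\|$. We also put $\operatorname{osc}f=\sup f-\inf f$. Let $T_n$ consist of all pairs $(A,B)$ of Hermitian $n\times n$ matrices with spectra in $X$ such that $A\le B$, i.e., $B-A$ is positive semidefinite. The matrix $f(A)$ is given by the spectral theorem, so no regularity of $f$ is needed.

**Definition 1.** A function $g\in B(X)$ is called operator monotone if $g(A)\le g(B)$ for all $n$ and all $(A,B)\in T_n$. The cone of these functions is denoted by $P$, and
$$\theta(f)=\inf\{\|f-g\|:g\in P\}.$$

**Definition 2.** The defect of order $n$ of $f\in B(X)$ is the number
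$$\delta_n(f)=\tfrac12\sup\{\langle (f(A)-f(B))\xi,\xi\rangle:(A,B)\in T_n,\ |\xi|=1\}.$$

Thus $2\delta_n(f)$ is the least $\varepsilon\ge0$ such that $f(A)\le f(B)+\varepsilon I$ on $T_n$. Clearly,
$$0\le\delta_1(f)\le\delta_2(f)\le\cdots\le\theta(f)\le\tfrac12\operatorname{osc}f .$$

By a theorem of Ubhaya [10], $\delta_1(f)$ is exactly the distance from $f$ to the nondecreasing functions. Smarzewski [7] derived such formulae from the existence of least majorants and greatest minorants in what he called admissible subsets. The cone $P$ is not admissible (see Example 1). We ask whether the distance to $P$ can still be read off from the violations of the defining inequality, and how large the matrices must be.

In Section 2 we show that $\theta(f)=\lim\delta_n(f)$ for every $f\in B(X)$, and give the weighted form of this equality. Sections 3 and 4 contain the main results. They imply that the inequality
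$$\theta(f)\le C\left[\delta_n(f)+e^{-\kappa n/\log n}\operatorname{osc}f\right],\qquad f\in B(X),\ n\ge2, \tag{1}$$
holds with a constant $C=C(\kappa)$ if $\kappa<\pi^2/2$, and with no constant if $\kappa>\pi^2/2$.

More precisely, let $\operatorname{osc}f\le1$, $\theta(f)=e^{-L}$ and
$$n\sim\frac{2\gamma}{\pi^2}\,L\log L,\qquad L\to\infty .$$
If $\gamma>1$, then $\delta_n(f)/\theta(f)$ is bounded away from zero, uniformly in $f$. If $0<\gamma<1$, then the infimum of this ratio over $f$ is $\exp(-L^{1-\gamma+o(1)})$. So there is a sharp threshold for the order of the matrices which exhibit a fixed fraction of the error.

The theory founded by Loewner [6] (see also [2, 5, 8]) describes the functions whose defects vanish. Since $\delta_n(f)=0$ does not imply $\theta(f)=0$ for any fixed $n$ [4], the second term in (1) cannot be dropped. Section 2 stays close to this theory. It uses Loewner's rank-one pairs, in the form given by Heinävaara [5, Lemma 3.3], and the duality employed by Sparr [8]. Theorem 1 is also closely related, by duality, to Ameur's theorem on Hilbert couples [1]. The plan of Section 3, to patch local solutions with the help of Helly's theorem, is familiar from finiteness principles such as [3]. Here the patching has to be done on the representing measures, since the members of $P$ are analytic. We know of no earlier estimate of the type (1).

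We now collect the classical facts that will be used. In Sections 3 and 4, points of $(a,b)$ are identified with their coordinates
$$s=\log\frac{x-a}{b-x}\in\mathbb R,$$
and we write $f(s)$ accordingly. Let $\sigma(z)=1/(1+e^{-z})$. Loewner's theorem [2, 6] states that $g\in P$ if and only if
$$g(s)=c+\int\sigma(s-u)\,d\mu(u),\qquad s\in\mathbb R, \tag{2}$$
where $\mu$ is a finite positive measure on $\mathbb R$, and the values at the end points of $X$ satisfy $g(a)\le c$ and $g(b)\ge c+\mu(\mathbb R)$. This is the usual representation of a bounded operator monotone function of $e^s\in(0,\infty)$. The jumps at $a$ and $b$ arise as pointwise limits of the kernels.

The cone $P$ is closed under pointwise limits. By Tychonoff's theorem, its members with values in a given compact interval form a pointwise compact set. Since
$$|1+te^{i\varphi}|\ge(1+t)\cos(\varphi/2),\qquad t\ge0,\ |\varphi|<\pi, \tag{3}$$
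we have $|\sigma(r+iy)|\le1/\cos(y/2)$. Hence the function (2) is analytic for $|\operatorname{Im}z|<\pi$ and bounded in each narrower strip.

For $0<y<\pi$ the function $b_y(z)=\tanh(\pi z/4y)$ maps the strip $|\operatorname{Im}z|<y$ onto the unit disc. On $\mathbb R$ the Green function $G_y=-\log|b_y|$ is even, has a logarithmic singularity at $0$, and decreases exponentially in $|r|$. Moreover,
$$\int_{\mathbb R}G_y(r)\,dr=\pi y,\qquad G_y(r)\ge2e^{-\pi|r|/2y}. \tag{4}$$
If $D$ is analytic and bounded in this strip and vanishes at distinct real points $s_1,\dots,s_N$, then by the Schwarz lemma
$$|D(z)|\le\sup|D|\cdot\prod_{j}|b_y(z-s_j)|. \tag{5}$$

Next, let $\Phi$ be analytic and bounded for $|\operatorname{Im}z|\le\pi$, and let it tend uniformly to $0$ as $\operatorname{Re}z\to-\infty$. Put
$$p_\Phi(r)=\frac{\Phi(r+i\pi)-\Phi(r-i\pi)}{2\pi i}.$$
If $p_\Phi$ is integrable, then integration of $\Phi(z)/(e^{z-u}-1)$ around the strip gives
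$$\Phi(u)=\int p_\Phi(r)\sigma(u-r)\,dr,\qquad u\in\mathbb R. \tag{6}$$

Finally, let $v$ be analytic for $|\operatorname{Im}z|<y$, tend uniformly to $0$ at infinity, and have $L_1$-norm at most $V$ on each horizontal line of this strip. Then [9, Theorem 5.1]
$$\Big|h\sum_{m\in\mathbb Z}v(mh)-\int v(r)\,dr\Big|\le\frac{2V}{e^{2\pi y/h}-1},\qquad h>0. \tag{7}$$

## 2. Approximation by Operator Monotone Functions

We begin with an insertion lemma on finite sets. For $f_1=f_2$ it is a form of Loewner's interpolation theorem.

**Lemma 1.** *Let $f_1,f_2\in B(X)$ satisfy $f_1(A)\le f_2(B)$ for all $(A,B)\in T_n$. If $S\subset X$ consists of $a$, $b$ and at most $2n-1$ other points, then there exists $g\in P$ such that $f_1\le g\le f_2$ on $S$.*

*Proof.* The hypothesis passes to every $T_k$ with $k\le n$, and it implies $f_1\le f_2$. By compactness it suffices to find, for each $\varepsilon>0$, a function $g\in P$ with $f_1-\varepsilon<g<f_2+\varepsilon$ on $S$.

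Suppose there is none. Separating this open box from the cone $P|_S$, we obtain a signed measure $\nu=\nu^+-\nu^-$ on $S$ such that $\nu(g)\ge0$ for all $g\in P$ and
$$\nu^+(f_2)-\nu^-(f_1)<0. \tag{8}$$
The constants and the functions $x\mapsto1/(z-x)$, $z\in\mathbb R\setminus X$, belong to $P$. Hence
$$\nu(S)=0,\qquad r(z):=\sum_{x\in S}\frac{\nu(\{x\})}{z-x}\ge0\quad(z\in\mathbb R\setminus X). \tag{9}$$
The measures which satisfy (9) and lie in a fixed closed orthant containing $\nu$ form a closed convex cone without lines. The left side of (8) is linear on this cone. We may therefore assume that $\nu$ satisfies (8) and spans an extreme ray of the cone.

Let $S'$ be the support of $\nu$, and write $r(z)=N(z)/\prod_{x\in S'}(z-x)$. The polynomial $N$ has no zero in $S'$, and $\deg N\le|S'|-2$.

We claim that all zeros of $N$ lie in $\mathbb R\setminus(a,b)$. Otherwise $N$ has a nonconstant real factor $N_1$ without zeros in that set, and $1/N_1$ is bounded there. For small $t>0$, the functions $r(1\pm t/N_1)$ then correspond to two members of the cone which are not proportional to $\nu$. This contradicts extremality.

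By (9), the zeros of $N$ outside $X$ have even multiplicities and the leading coefficient is positive. If $a$ or $b$ is a zero of odd multiplicity, it does not belong to $S'$, and we multiply the numerator and denominator of $r$ by $z-a$ or $z-b$, respectively. We arrive at
$$r(z)=Q(z)^2\Big/\prod_{j=1}^{m}(z-x_j),\qquad x_1<\dots<x_m,\quad x_j\in S,$$
with a real polynomial $Q$. Since $r\ge0$ near $-\infty$, we have $m=2k$, and so $k\le n$. Since $r(z)=O(z^{-2})$, we have $\deg Q\le k-1$.

Put $\Pi_1(z)=\prod_j(z-x_{2j-1})$ and $\Pi_2(z)=\prod_j(z-x_{2j})$. Their zeros interlace, so there are numbers $v_j>0$ and $\xi_j\in\mathbb R$ with
$$\frac{\Pi_2(z)}{\Pi_1(z)}=1-\sum_{j=1}^k\frac{v_j^2}{z-x_{2j-1}},\qquad\frac{Q(z)}{\Pi_1(z)}=\sum_{j=1}^k\frac{v_j\xi_j}{z-x_{2j-1}}.$$
Let $A=\operatorname{diag}(x_1,x_3,\dots,x_{2k-1})$ and $B=A+vv^{T}$. Then $\det(z-B)=\Pi_2(z)$, so $(A,B)\in T_k$. Moreover,
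$$\langle(z-B)^{-1}\xi,\xi\rangle-\langle(z-A)^{-1}\xi,\xi\rangle=\frac{\langle(z-A)^{-1}v,\xi\rangle^2}{1-\langle(z-A)^{-1}v,v\rangle}=r(z).$$
The spectra of $A$ and $B$ are disjoint. Comparing residues, we see that the spectral measures of $\xi$ with respect to $B$ and $A$ are exactly $\nu^+$ and $\nu^-$. Thus the left side of (8) equals $\langle(f_2(B)-f_1(A))\xi,\xi\rangle\ge0$, a contradiction. ∎

**Theorem 1.** *Let $f_1,f_2\in B(X)$. There exists $g\in P$ with $f_1\le g\le f_2$ if and only if $f_1(A)\le f_2(B)$ for all $n$ and all $(A,B)\in T_n$. Every $f\in B(X)$ has a best weighted approximation in $P$, and*
$$\min_{g\in P}\|f-g\|_w=\sup\frac{\langle(f(A)-f(B))\xi,\xi\rangle}{\langle(w(A)^{-1}+w(B)^{-1})\xi,\xi\rangle}, \tag{10}$$
*where the supremum is taken over all $n$, all $(A,B)\in T_n$ and all $\xi\ne0$. In particular, $\theta(f)=\lim_{n\to\infty}\delta_n(f)$.*

*Proof.* Necessity follows from $f_1(A)\le g(A)\le g(B)\le f_2(B)$. Conversely, for finite $S\supset\{a,b\}$ the sets $\{g\in P:f_1\le g\le f_2\text{ on }S\}$ are pointwise compact. By Lemma 1 they have the finite intersection property, so they have a common element.

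Now take $f_1=f-t/w$ and $f_2=f+t/w$ with $t\ge0$. The condition just obtained says that $t$ is not smaller than the right side of (10). ∎

*Remark 1.* Let $v\in B(X)$, $v\ge0$, and let $P_v$ be the set of functions satisfying $g(A)\le g(B)+v(A)$ on every $T_n$. This is the matrix analogue of the semi-isotone functions of [7]. By Theorem 1, $g\in P_v$ if and only if some member of $P$ lies between $g-v$ and $g$. Hence the weighted distance from $f$ to $P_v$ is given by (10) with the numerator $\langle(f(A)-f(B)-v(A))\xi,\xi\rangle_+$. Restricted to $n=1$, this expression is the one in [7, Theorem 3].

**Example 1.** Let $X=[0,1]$ and let $f$ be the characteristic function of $[\frac12,1]$. The functions $1$ and $2x$ are majorants of $f$ in $P$. A least majorant would equal $1$ on $[\frac12,1]$, and hence on $(0,1)$ by analyticity. It would then exceed $2x$ near $0$. Thus $P$ is not admissible with respect to $f$ in the sense of [7].

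## 3. Determination of the Error by Matrices of Order $n$

Throughout this section $0<\gamma\le1$ and $0<\eta\le1/10$ are fixed. The letter $C$ denotes constants depending only on $\gamma$ and $\eta$, and $L$ is sufficiently large in terms of $\gamma$ and $\eta$. We put
$$K=L^{1-\gamma},\qquad\Lambda=e^{3K},\qquad\rho=\eta\log L,\qquad R=(2\gamma+10\eta)\log L,$$
$$d=(1+5\eta)L/\pi^2,\qquad h=2/d,\qquad y_0=(1-\eta)\pi .$$
Note that $\pi y_0d\ge(1+3\eta)L$. Let $P_*$ be the set of $g\in P$ with $-\frac12\le g\le\frac32$. For such $g$ we have $\mu(\mathbb R)\le2$ in (2), and $|g(z)|\le C$ for $|\operatorname{Im}z|\le y_0$.

First we construct the step function by which the measures will be patched.

**Lemma 2.** *There is a function $\psi$, analytic and bounded for $|\operatorname{Im}z|\le\pi$, real and increasing on $\mathbb R$, with $\psi(z)+\psi(-z)=1$, such that $p=p_\psi$ is real and even, $\int p=1$, and*

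(i) *$|p(r)|\le C\Lambda/\rho$, $\ \int|p|\le C\Lambda$ and $\ h\sum_m|p(mh)|\le C\Lambda$;*

(ii) *$|p(r)|\le e^{-2L-2|r|}$ for $|r|\ge R$, and $|\psi(r+iy)|\le e^{-2L-2|r|}$ for $r\le-R$, $|y|\le\pi$;*

(iii) *$p$ is analytic for $|\operatorname{Im}z|\le\pi$, and $|p(r+iy)|\le e^{\eta L-2|r|}$ there.*

*Proof.* Let $\beta=\frac12-\eta$, $c_0=\cos\pi\beta>0$ and $M=\lceil L/\sqrt{\log L}\,\rceil$. Define
$$k(z)=Z^{-1}\big(1+Ke^{\beta z}/M\big)^{-M}\big(1+Ke^{-\beta z}/M\big)^{-M},$$
where $Z$ is chosen so that $\int_{\mathbb R}k=1$. The function $k$ is even, positive on $\mathbb R$, and analytic for $|\operatorname{Im}z|\le2\pi$. Integration over $[-1,1]$ shows that $Z\ge1/\Lambda$.

Put $\omega(r)=(1+c_0Ke^{\beta|r|}/M)^{-M}$. Estimating the two factors of $k$ by their real parts when $|y|\le\pi$, and by (3) when $|y|\le2\pi$, we get
$$|k(r+iy)|\le\Lambda\,\omega(r)\quad(|y|\le\pi),\qquad|k(r+iy)|\le c_0^{-2M}\Lambda\,\omega(r)\quad(|y|\le2\pi). \tag{11}$$
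Since $(1+t/M)^M$ increases with $M$, and $K\ge1$, $\beta\ge2/5$, we have
$$\omega(r)\le(1+c_0e^{\beta|r|}/5)^{-5}\le Ce^{-2|r|}. \tag{12}$$
Furthermore, $M/(c_0K)\le L^\gamma\le e^{\beta(R-5\rho)}$. Hence, for $|r|\ge R-\rho$,
$$\omega(r)\le e^{-\beta M(|r|-R+5\rho)}\le e^{-\beta\eta M|r|}\le e^{-4L-2|r|}, \tag{13}$$
where the last step uses $M\log L/L\to\infty$.

Now define $\psi$ by
$$\psi'(z)=\frac1{2\rho}\int_{-\rho}^{\rho}k(z-v)\,dv,\qquad\psi(0)=\tfrac12 .$$
Then $\psi(z)+\psi(-z)=1$, and for $|y|\le\pi$
$$\psi(r+iy)=\int_{-\infty}^r\psi'(v+iy)\,dv,\qquad p(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\psi'(z+it)\,dt .$$
It follows that $p$ is real and even and that $\int p=1$. By (11) and (12),
$$|p(r)|\le C\Lambda\rho^{-1}\int_{-\rho}^\rho e^{-2|r-v|}\,dv,$$
which gives (i). The numbers $K$, $M$ and $\rho$ are all $o(L)$. Therefore (11) and (13) give (ii), while (11) and (12) give (iii). ∎

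For $g\in P_*$ and $t\in\mathbb R$ define the level of $g$ at $t$ by
$$\ell_t(g)=\int p(r)g(t+r)\,dr=c+\int[1-\psi(u-t)]\,d\mu(u). \tag{14}$$
The second equality follows from (2) and (6). It shows that $\ell_t(g)$ is nondecreasing in $t$. Apply (7) to $p(z)g(t+z)$ with $y=y_0$, and note that $2\pi y_0/h\ge(1+3\eta)L$. By Lemma 2(ii), (iii) we obtain
$$\Big|\ell_t(g)-h\sum_{|mh|\le R}p(mh)\,g(t+mh)\Big|\le e^{-L}. \tag{15}$$
The sum in (15) has at most $Rd+1$ terms. This is about half the number of points used in the next lemma, which will allow us to compare two levels without enlarging the matrices.

**Lemma 3.** *Let $0\le f\le1$ and $n\ge(R+3\rho)d+2$. For every $t\in\mathbb R$ there exists $g\in P_*$ such that*
$$|f(s)-g(s)|\le\delta_n(f)+e^{-L}\qquad\text{for }|s-t|\le R+2\rho .$$

*Proof.* Write $\delta=\delta_n(f)\le\frac12$. Lemma 1, applied to $f-\delta$ and $f+\delta$, yields the following statement.

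$(*)$ *On any $2n-1$ points, $f$ is approximated within $\delta$ by a member of $P_*$.*

Let $I=[t-R-2\rho,\,t+R+2\rho]$. Let $s_1,\dots,s_N$ be the points of $t+\mathbb Z/d$ within distance $R+3\rho$ of $t$, so that $N+1\le2n-1$. For $s\in I$, the monotonicity of $G_{y_0}$ and (4) give
$$\sum_jG_{y_0}(s-s_j)\ge2d\int_{1/d}^{\rho}G_{y_0}(r)\,dr=(1+o(1))\pi y_0d\ge(1+2\eta)L .$$
By (5), two members of $P_*$ which agree at all the $s_j$ differ on $I$ by at most $e^{-L}$.

For $s\in I$ consider the compact convex set
$$Q_s=\{(g(s_1),\dots,g(s_N)):g\in P_*,\ |g(s)-f(s)|\le\delta\}\subset\mathbb R^N .$$
By $(*)$, any $N+1$ of these sets intersect. By Helly's theorem, all of them have a common point. Choose $g\in P_*$ whose values at the $s_j$ are the coordinates of this point. For each $s\in I$, the function $g$ agrees at the $s_j$ with a member of $P_*$ which is within $\delta$ of $f$ at $s$. The assertion follows. ∎

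The next lemma shows that a function which is small on an interval stays small when its representing measure is cut off by $\psi$.

**Lemma 4.** *Let $D(s)=c+\int\sigma(s-u)\,d\lambda(u)$, where $\lambda$ is a signed measure of total variation at most $4$. Suppose that $|D|\le2$ on $\mathbb R$ and $|D|\le2\tau$ on $[-R-\rho,R+\rho]$, where $\tau\ge e^{-L}$. Then*
$$\Big|\int\sigma(s-u)\psi(u)\,d\lambda(u)\Big|\le C\Lambda\tau\min(1,e^{R+s}),\qquad s\le0,$$
$$\Big|\int\sigma(u-s)[1-\psi(u)]\,d\lambda(u)\Big|\le C\Lambda\tau\min(1,e^{R-s}),\qquad s\ge0 .$$

*Proof.* The second inequality is the first one applied to $-D(-s)$. To prove the first, we use the identity
$$\sigma(s-u)\sigma(u-r)=\frac{\sigma(r-u)-\sigma(s-u)}{e^{r-s}-1}.$$
Together with (6) it gives
$$\int\sigma(s-u)\psi(u)\,d\lambda(u)=\int p(r)\,\frac{D(r)-D(s)}{e^{r-s}-1}\,dr. \tag{16}$$
It also shows that the fraction in (16) has modulus at most $4$. We distinguish two cases.

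First, let $-R-2\le s\le0$, and let $|t-s|\le1$. We have $|D(z)|\le C$ for $|z-t|\le3$. So the Taylor polynomial of $D$ at $t$ of degree $\lceil L\rceil$ differs from $D$ on $[t-1,t+1]$ by at most $C3^{-L}\le\tau$. Bernstein's inequality at the midpoint $t$ now gives $|D'(t)|\le CL\tau$. Consequently,
$$|D(r)-D(s)|\le C\tau\min(1,L|r-s|)\qquad\text{for }|r-s|\le1 .$$
By Lemma 2(i), this range of $r$ contributes to (16) at most $C(\Lambda/\rho)\tau\log L\le C\Lambda\tau$. For $|r-s|>1$ the denominator has modulus at least $\frac12$. Among these $r$, those with $|r|\le R$ contribute at most $C\Lambda\tau$, and those with $|r|>R$ at most $Ce^{-2L}$. This settles the first case.

Second, let $s<-R-2$. By Lemma 2(ii), the range $r\le s+1$ contributes at most $Ce^{-2L}e^{s}$. In the range $r>s+1$ we treat the two terms of the numerator separately. The term with $D(r)$ contributes at most
$$2e^s\int|p(r)D(r)|e^{-r}\,dr\le C\Lambda\tau e^{s+R}+Ce^{-2L}e^s .$$
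For the term with $D(s)$, integrate $\psi(z)\sigma(s-z)$ around the half-strip $\operatorname{Re}z\ge s+1$, $|\operatorname{Im}z|\le\pi$, which contains no pole. On the horizontal sides this function equals $-\psi(r\pm i\pi)/(e^{r-s}-1)$. Hence
$$\Big|\int_{s+1}^\infty\frac{p(r)\,dr}{e^{r-s}-1}\Big|\le C\max_{|y|\le\pi}|\psi(s+1+iy)|\le Ce^{-2L}e^s .$$
Since $|D(s)|\le2$, the proof is complete. ∎

We can now estimate the error.

**Theorem 2.** *Let $0<\gamma\le1$ and $\varepsilon>0$. There exist $C$ and $L_0$, depending only on $\gamma$ and $\varepsilon$, such that*
$$\theta(f)\le C\exp(3L^{1-\gamma})\left[\delta_n(f)+e^{-L}\operatorname{osc}f\right] \tag{17}$$
*for every $f\in B(X)$, every $L\ge L_0$ and every $n\ge(2\gamma/\pi^2+\varepsilon)L\log L$.*

*Proof.* Choose $\eta$ so that $(2\gamma+13\eta)(1+5\eta)<2\gamma+\pi^2\varepsilon$. Then $n\ge(R+3\rho)d+2$ for large $L$. We may assume that $\inf f=0$ and $\sup f=1$. Put $\tau=\delta_n(f)+e^{-L}$. We have to find $g\in P$ with $\|f-g\|\le C\Lambda\tau$.

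For $j\in\mathbb Z$ let $t_j=j\rho$ and $\psi_j(u)=\psi(u-t_j)$. By Lemma 3 there are functions $g_j\in P_*$, with representing measures $\mu_j$, such that
$$|f-g_j|\le\tau\qquad\text{on }[t_j-R-2\rho,\ t_j+R+2\rho]. \tag{18}$$

We first determine the levels which $g$ should have. Put
$$\alpha_j=h\sum_{|mh|\le R}p(mh)f(t_j+mh).$$
Suppose that a member $u$ of $P_*$ is within $\tau$ of $f$ at the nodes of this sum. Then $|\ell_{t_j}(u)-\alpha_j|\le C\Lambda\tau$, by (15) and Lemma 2(i). Two such sums have together at most $2Rd+2\le2n-1$ nodes, so by $(*)$ one function $u$ serves both. As the levels of $u$ are nondecreasing, we get $\alpha_l\le\alpha_j+C\Lambda\tau$ for $l<j$.

As in [7, 10], we pass to the least isotone majorant $\alpha_j^*=\sup_{l\le j}\alpha_l$. This sequence is bounded and nondecreasing, and $0\le\alpha_j^*-\alpha_j\le C\Lambda\tau$. In view of (18),
$$|\ell_{t_j}(g_j)-\alpha^*_j|+|\ell_{t_{j+1}}(g_j)-\alpha^*_{j+1}|\le C\Lambda\tau. \tag{19}$$

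Next we construct $g$. The measure $\nu_j=(\psi_j-\psi_{j+1})\mu_j$ is positive. By (14) and (19), its mass differs from $\alpha^*_{j+1}-\alpha^*_j$ by at most $C\Lambda\tau$. If the mass is too small, add the missing amount at the point $t_j$. If it is too large, multiply $\nu_j$ by a suitable factor in $[0,1)$. In both cases we obtain a positive measure $\nu_j+e_j$ of mass exactly $\alpha^*_{j+1}-\alpha^*_j$, where
$$|e_j|(\mathbb R)\le C\Lambda\tau,\qquad|e_j|\le\nu_j\ \text{ on }\mathbb R\setminus\{t_j\}. \tag{20}$$
The sum of these measures is finite. Hence
$$g(s)=\lim_{j\to-\infty}\alpha_j^*+\sum_j\int\sigma(s-u)\,d(\nu_j+e_j)(u)$$
has the form (2).

Fix $s\in\mathbb R$, and let $q$ be an integer with $t_q\le s\le t_{q+1}$. Since $\sigma(s-u)+\sigma(u-s)=1$, we have
$$g(s)=\alpha_q^*+\sum_{j\ge q}\int\sigma(s-u)\,d(\nu_j+e_j)-\sum_{j<q}\int\sigma(u-s)\,d(\nu_j+e_j),$$
$$g_q(s)=\ell_{t_q}(g_q)+\int\sigma(s-u)\psi_q\,d\mu_q-\int\sigma(u-s)(1-\psi_q)\,d\mu_q .$$
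We sum the terms containing $\nu_j$ by parts. The boundary terms at infinity vanish, because $\mu_j(\mathbb R)\le2$, while $\sigma(s-u)\psi_j(u)\to0$ as $j\to\infty$ and $\sigma(u-s)(1-\psi_j(u))\to0$ as $j\to-\infty$, uniformly in $u$. With $\lambda_j=\mu_j-\mu_{j-1}$ we obtain
$$\begin{aligned}
g(s)-g_q(s)={}&\alpha_q^*-\ell_{t_q}(g_q)\\
&+\sum_{j>q}\int\sigma(s-u)\psi_j\,d\lambda_j+\sum_{j\le q}\int\sigma(u-s)(1-\psi_j)\,d\lambda_j\\
&+\sum_{j\ge q}\int\sigma(s-u)\,de_j-\sum_{j<q}\int\sigma(u-s)\,de_j .
\end{aligned} \tag{21}$$

We claim that the $j$th term of each of the four series has modulus at most
$$C\Lambda\tau\min(1,e^{R+\rho-|s-t_j|}). \tag{22}$$
By (18), $|g_j-g_{j-1}|\le2\tau$ on $[t_j-R-\rho,\,t_j+R+\rho]$. So for the first two series the claim is Lemma 4, translated by $t_j$.

In the third series, split the integral at $u=t_j-R$ and use $\sigma(v)\le\min(1,e^v)$. By (20), the part $u\ge t_j-R$ is at most $C\Lambda\tau\min(1,e^{s-t_j+R})$. On the remaining part $|e_j|\le\psi_j\mu_j$, so by Lemma 2(ii) it is at most $2e^{-2L}\min(1,e^{s-t_j})$. The fourth series is treated in the same way, by splitting at $t_{j+1}+R$ and using $\nu_j\le(1-\psi_{j+1})\mu_j$. This proves the claim.

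The sum of the numbers (22) over $j\in\mathbb Z$ is at most $C(R/\rho+1)\Lambda\tau\le C\Lambda\tau$. Thus (18), (19) and (21) give $|g(s)-f(s)|\le C\Lambda\tau$ for all $s\in\mathbb R$.

It remains to define $g$ at the end points of $X$. Put $g(a)=\min(f(a),g(a+))$ and $g(b)=\max(f(b),g(b-))$. Then $g\in P$. Since $f(a)-2\delta_n(f)\le f(x)\le f(b)+2\delta_n(f)$ on $X$, the error at $a$ and $b$ is also at most $C\Lambda\tau$. ∎

## 4. Sharpness of the Order of the Matrices

We now show that the coefficient $2\gamma/\pi^2$ in Theorem 2 cannot be lowered. The example has the form (2), with unit masses on a fine lattice and one small negative mass between two lattice points.

**Theorem 3.** *Let $0<\gamma<1$ and $0<\varepsilon<1-\gamma$. For every sufficiently large $L$ there is a rational function $f$, without poles in $X$, such that $\operatorname{osc}f\le1$, $\theta(f)=e^{-L}$ and*
$$\delta_n(f)\le\theta(f)\exp(-L^{1-\gamma-\varepsilon})\qquad\text{for all }n\le\frac{2\gamma}{\pi^2}L\log L .$$

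*Proof.* In this proof $C$ and $c$ denote positive constants depending only on $\gamma$ and $\varepsilon$. Put
$$\eta=\frac\varepsilon3,\qquad W=\frac L{\pi+2\eta},\qquad h=\frac{2\pi}W,\qquad J=\lceil W/h\rceil,\qquad\zeta=e^{-\eta W},$$
and define
$$f_0(s)=\sum_{|j|\le J}\sigma(s-jh)-\zeta\,\sigma(s-h/2).$$
This is a rational function of $x$ without poles in $X$, and $\operatorname{osc}f_0\le W^2$.

To estimate $\theta(f_0)$, let $\Phi(z)=e^{-z^2}\sin^2(Wz/2)$. Then $\int|p_\Phi|\le Ce^{\pi W}$. Letting $u\to\infty$ in (6) gives $\int p_\Phi=0$, and so $\int p_\Phi(r)\sigma(r-u)\,dr=-\Phi(u)$. It follows that $\int p_\Phi g\le0$ for all $g\in P$, whereas $\int p_\Phi f_0=\zeta\Phi(h/2)\ge\zeta/2$. Therefore
$$\theta(f_0)\ge c\,\zeta e^{-\pi W}. \tag{23}$$
The function $f=e^{-L}f_0/\theta(f_0)$ satisfies $\theta(f)=e^{-L}$ and $\operatorname{osc}f\le CW^2e^{-\eta W}\le1$. It remains to estimate $\delta_n(f_0)/\theta(f_0)$.

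Let $(A,B)\in T_n$ and $|\xi|=1$. Denote by $k_u\in P$ the continuous function on $X$ which equals $\sigma(s-u)$ on $(a,b)$, and put
$$F(u)=\langle(k_u(B)-k_u(A))\xi,\xi\rangle .$$
Then $F\ge0$ on $\mathbb R$, and $F$ is a rational function of $e^u$ of degree at most $2n$. By (3), $|F(z)|\le CW$ in the strip $|\operatorname{Im}z|\le y$, where $y=\pi-1/W$. With $Y=F(h/2)$ we have
$$\langle(f_0(A)-f_0(B))\xi,\xi\rangle=\zeta Y-\sum_{|j|\le J}F(jh). \tag{24}$$
We may suppose that this number is positive. Then $Y>0$, and $F(jh)<\zeta Y$ for $|j|\le J$.

Call the intervals $[jh,(j+1)h]$, $-J\le j<J$, cells. The function
$$F_1(z)=F(z)-4\zeta Y\cos Wz$$
is negative at the ends of each cell and positive at its midpoint. Choose one zero $z_m$ of $F_1$ in each open half of each cell, and put $U(r)=\sum_mG_y(r-z_m)$. Since $G_y(r)$ decreases in $|r|$, we can compare this sum with $(2/h)\int G_y=yW=\pi W-1$. For real $r$ with $|r|\le W/2$ this gives
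$$U(r)\ge\pi W-C\log W, \tag{25}$$
$$U(r)\le\pi W+C\log W\qquad\text{if }\min_m|r-z_m|\ge h/8. \tag{26}$$
By (5) and (25),
$$Y\le F_1(h/2)\le(CW+4\zeta Ye^{\pi W})\,W^Ce^{-\pi W}.$$
Since $\zeta W^C\to0$, we conclude that
$$Y\le W^Ce^{-\pi W}. \tag{27}$$
Hence $|F_1|\le CW$ in the strip. By (5), the analytic function $H(z)=F_1(z)/\prod_mb_y(z-z_m)$ also satisfies $|H|\le C_1W$ there, with a constant $C_1\ge1$.

We now use the bound on the degree of $F$. Call a cell quiet if $F\le2\zeta Y$ on it. Every other cell contains two interior zeros of $F-2\zeta Y$, and this function has at most $2n$ real zeros. So the number of cells which are not quiet is at most
$$n\le\frac{2(\gamma+\eta)}\pi W\log W .$$
On the other hand, the interval $|r|\le2(\gamma+2\eta)\log W$ contains at least $\frac{2(\gamma+2\eta)}{\pi}W\log W-2$ cells. Let $Q$ be the union of the closed middle quarters of the quiet cells in this interval. For large $W$, the length of $Q$ is at least $1$.

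In a quiet cell the two chosen zeros satisfy $\cos Wz_m\ge0$, so they lie within $h/4$ of its ends. Thus (26) holds on $Q$. Also $|F_1|\le6\zeta Y$ on $Q$. By (27),
$$|H|\le\zeta W^C\le e^{-\eta W/2}\qquad\text{on }Q .$$

The potential $V(z)=\int_QG_y(z-t)\,dt$ is continuous in the closed strip and harmonic off $Q$. It vanishes on the boundary of the strip and at infinity. By (4), $V\le10$ on $Q$ and $V(h/2)\ge cW^{-\gamma-2\eta}$. The function
$$\log|H|-\log(C_1W)+\eta WV/20$$
is subharmonic off $Q$ and bounded above. It is nonpositive on $Q$ and on the boundary of the strip. By the maximum principle it is nonpositive at $h/2$. Together with (25), this yields
$$Y\le F_1(h/2)=|H(h/2)|\,e^{-U(h/2)}\le W^Ce^{-\pi W}\exp(-cW^{1-\gamma-2\eta}).$$
Finally, (23) and (24) give
$$\delta_n(f_0)/\theta(f_0)\le W^C\exp(-cW^{1-\gamma-2\eta})\le\exp(-L^{1-\gamma-\varepsilon})$$
for large $L$. ∎

Theorems 2 and 3 yield the statements announced in Section 1.

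**Corollary 1.** *If $\kappa<\pi^2/2$, then (1) holds with a constant depending only on $\kappa$. If $\kappa>\pi^2/2$, then there is no constant for which (1) holds for all $f\in B(X)$ and all $n\ge2$.*

*Proof.* It suffices to consider $\kappa>0$. If $\kappa<\pi^2/2$, put $L=\kappa n/\log n$. For large $n$ we have $L\log L\le\kappa n$, so Theorem 2 applies with $\gamma=1$ and a small $\varepsilon$. The remaining $n$ are covered by $\theta(f)\le\operatorname{osc}f$.

If $\kappa>\pi^2/2$, choose $\gamma<1$ with $2\gamma\kappa>\pi^2$. Take $f$ from Theorem 3 and $n=\lfloor(2\gamma/\pi^2)L\log L\rfloor$. As $L\to\infty$, both terms in the brackets in (1) are $o(\theta(f))$. ∎

**Corollary 2.** *Let*
$$\Delta_n(L)=\inf\{\delta_n(f)/\theta(f):f\in B(X),\ \operatorname{osc}f\le1,\ \theta(f)=e^{-L}\},$$
*and suppose that $L\to\infty$ and $n/(L\log L)\to2\gamma/\pi^2$. If $\gamma>1$, then $\liminf\Delta_n(L)>0$. If $0<\gamma<1$, then*
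$$\Delta_n(L)=\exp\big(-L^{1-\gamma+o(1)}\big).$$

*Proof.* Let $0<\gamma'<\gamma$ and $\gamma'\le1$. For small $\varepsilon>0$ we may apply Theorem 2 with $\gamma'$ and $L'=(1+\varepsilon)L$ in place of $\gamma$ and $L$. For large $L$ we have $C\exp(3L'^{\,1-\gamma'})e^{-L'}\le e^{-L}/2$. Hence (17) gives
$$\Delta_n(L)\ge(2C)^{-1}\exp(-3L'^{\,1-\gamma'}).$$
If $\gamma>1$, take $\gamma'=1$. If $\gamma<1$, let $\gamma'$ tend to $\gamma$. The opposite estimate for $\gamma<1$ follows from Theorem 3, applied with a parameter decreasing to $\gamma$ and with $\varepsilon\to0$. ∎

*Remark 2.* The proofs do not decide whether (1) holds for $\kappa=\pi^2/2$, and they do not give the best constant $C(\kappa)$ for $\kappa<\pi^2/2$.
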